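# Point clustering through matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royer's convex, corrected K-means recovers $K$ equal groups among $n$ points of $\mathbb R^p$ at a squared separation of order $\sigma^2(K+\sqrt{pK^2/n})$, up to logarithms. For large $K$ this rate is not minimax, and polynomial-time methods can improve on it. We show that it is, up to logarithms, the threshold for procedures that read the data through polylogarithmically many matrix–vector products. First, we attain it with such a procedure, in nearly linear time, under heteroscedastic subgaussian noise and without knowing $K$. We assume a known noise level, groups of at least polylogarithmic size, and a polynomially bounded ratio of distances between centers. Second, for $K\le p$, both terms of the rate are necessary for every such procedure. Third, in the standard Gaussian mixture, beating random guessing by a constant at any fixed fraction of the spectral threshold requires at least of order $\min(n/K^2,p/K)/\log(np)$ products. The lower bounds are unconditional, and allow adaptive products with unlimited computation in between.

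## 1 Introduction

Clustering asks for a hidden partition of $n$ noisy points of $\mathbb R^p$ into $K$ groups. When $p$ and $K$ are both large, the separation that the groups need depends on how much computation is allowed.

Peng and Wei [16] relaxed K-means into a semidefinite program. Royer [18] observed that unequal noise levels bias this program, and corrected it. For groups of equal size, noise level $\sigma$ and distance $\Delta$ between centers, he obtained exact recovery when

$$\frac{\Delta^2}{\sigma^2}\gtrsim K+\log n+\sqrt{(K+\log n)\frac{pK}{n}}. \tag{1.1}$$

He asked whether this condition is optimal, and pointed out the high running time of the program.

For isotropic Gaussian noise, (1.1) is now known to be suboptimal in the two usual senses. Exact K-means recovers most points at $\Delta^2/\sigma^2\gtrsim\log K+\sqrt{pK\log K/n}$ [8]. In polynomial time, the term $K$ can be lowered to $\sqrt K$, up to logarithms [9, 20]. The term $\sqrt{pK^2/n}$ is the spectral threshold, which Lesieur et al. [15] conjectured to be a computational barrier (see also [1]). Lower bounds against low-degree polynomials support this for $K\le\sqrt n$ [3, 8, 9]. Such bounds do not automatically cover long nonlinear iterations [14].

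In this work we measure cost by the number $q$ of products between the data matrix, or its transpose, and a vector. Power iterations, Lloyd iterations and message passing all read the data in this way. We prove three results.

- With polylogarithmic $q$ and nearly linear time, exact recovery is possible under Royer's condition, up to a polylogarithmic factor. This holds for point-dependent subgaussian noise of known level, groups of at least polylogarithmic size, and a polynomially bounded ratio of distances between centers (Theorem 1).
- For $K\le p$, any procedure needs (1.1) with $K+\log n$ replaced by $K\log K/q$ (Theorem 2). Both terms are therefore optimal, up to logarithms, when $q$ is polylogarithmic.
- The spectral threshold, with its exact constant, cannot be crossed until $q$ is of order $\min(n/K^2,p/K)/\log(np)$ (Theorem 3). For fixed $K$ and $p\asymp n$, this is within a logarithm of the number of products that reveals the whole matrix.

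The closest algorithm is that of Diakonikolas et al. [6]. It clusters in almost linear time at $\Delta^2/\sigma^2$ of order $K$, up to logarithms, from a sample of size at least proportional to $pK$. We borrow from it the use of random power iterates for splitting, with a trace potential. The randomly shifted grids come from locality-sensitive hashing [5]. Our guarantee also covers $p\gg n$, where the bias of K-means appears.

On the side of lower bounds, Celentano, Montanari and Wu [4] prove that message passing is optimal among first-order methods run for a fixed number of iterations. Simchowitz, El Alaoui and Recht [19] show that finding planted eigenvectors above the spectral threshold takes a logarithmic number of products per eigenvector. We use the same Gaussian conditioning as they do. Rashtchian et al. [17] derive query lower bounds for planted clique and related problems from communication complexity. Fu et al. [10] compare message passing with polynomials of degree $o(n)$. To our knowledge, the sharp clustering threshold was not known for polynomially many adaptive products. Our union bound over short transcripts is in the spirit of adaptive data analysis [7].

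**Notation.** We write $|\cdot|_2$, $|\cdot|_{op}$ and $|\cdot|_F$ for the Euclidean, operator and Frobenius norms, and $|M|_{(J)}$ for the $\ell_J$ norm of the singular values of $M$. The symbol $\lesssim$ hides an absolute constant. The Kullback–Leibler divergence between two Bernoulli laws is $\mathrm{kl}(x,y)$.

## 2 Latent model and access to the data

A random vector $Y$ is $\mathrm{subg}(\Sigma)$ if $\mathbf E\,e^{\langle x,Y\rangle}\le e^{x^T\Sigma x/2}$ for every $x$. Let $\mathcal G=\{G_1,\dots,G_K\}$ be a partition of $[n]$ with $K\ge2$, and let $k(a)$ be the group of $a$.

**Hypothesis 1.** We observe $X_a=\mu_{k(a)}+E_a$ for $a\in[n]$, where the $E_a$ are independent and $E_a$ is $\mathrm{subg}(\Sigma_a)$.

In matrix form $X=A\mu+E$, where $A\in\{0,1\}^{n\times K}$ is the membership matrix. Put

$$\Delta(\mu)=\min_{k\ne l}|\mu_k-\mu_l|_2,\qquad \mathrm{diam}(\mu)=\max_{k,l}|\mu_k-\mu_l|_2,\qquad m=\min_k|G_k|,$$

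$$\sigma^2=\max_a|\Sigma_a|_{op},\qquad r_*=\max_a\mathrm{Tr}(\Sigma_a)/\sigma^2\le p .$$

The general form of the condition in [18] is

$$m\Delta^2(\mu)\gtrsim\sigma^2\Big(n+m\log n+\sqrt{r_*(n+m\log n)}\Big). \tag{2.1}$$

**Definition 1.** A *$q$-product procedure* accesses $X$ in $q$ steps. At each step it chooses either $v\in\mathbb R^p$ and receives $Xv$, or $u\in\mathbb R^n$ and receives $X^Tu$. Its choices and its output are arbitrary measurable functions of the earlier answers and of a random seed.

One Lloyd iteration costs $2K$ products, and one multiplication by the Gram matrix $XX^T$ costs two. The lower bounds use the usual random instance of Hypothesis 1.

**Hypothesis 2.** The labels $k(a)$ are uniform on $[K]$, $\mu_k\sim\mathcal N(0,\frac{\Delta^2}{2p}I_p)$ and $E_a\sim\mathcal N(0,\sigma^2I_p)$, all independently.

Then $\mathbf E|\mu_k-\mu_l|_2^2=\Delta^2$ and $r_*=p$. We score estimated labels $\hat k\in[K]^n$ by

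$$\mathrm{acc}(\hat k)=\max_{\pi}\frac1n\big|\{a:\pi(\hat k(a))=k(a)\}\big|\ \ge\ \frac1K,$$

where $\pi$ ranges over the permutations of $[K]$.

## 3 Exact recovery in nearly linear time

The procedure takes $\sigma$ and an integer $\ell$ as inputs. Set

$$\gamma=4\sigma\sqrt\ell,\qquad T=14\ell^2,\qquad N=15\ell,\qquad w=20T^2N\gamma .$$

A *cut* is a pair $(v,\zeta)$, with $v$ a unit vector of $\mathbb R^p$ and $\zeta\in[0,w]$. Given a list of cuts, the *cell* of $x\in\mathbb R^p$ is the list of integers $\lfloor(\langle v,x\rangle-\zeta)/w\rfloor$. Its *depth* is the minimum over the cuts of $\mathrm{dist}(\langle v,x\rangle,\zeta+w\mathbb Z)$. With no cut, there is a single cell and the depth is infinite.

One *run* goes as follows.

1. Send each index independently to the fold $I_t$ with probability $(4T-t)/(12T^2)$, for $t\in[2T]$. Send it to $I_{2T+1}$ with the remaining probability, which is at least $1/2$. Start with no cut.
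2. For $t=1,3,\dots,2T-1$, perform one *round*:
   - For $i\in\{t,t+1\}$, *keep* the $a\in I_i$ such that $X_a$ has depth greater than $2i\gamma$. Let $\Pi_i$ be the orthogonal projection of $\mathbb R^n$ that sets all other coordinates to zero and centers the kept coordinates within each cell. Put $Y_i=\Pi_iX$.
   - Define, without forming them, $B=Y_tY_{t+1}^T$ and $V=Y_{t+1}^T(B^TB)^\ell$.
   - Add $N$ independent cuts $(Vg/|Vg|_2,\zeta)$, with $g\sim\mathcal N(0,I_n)$ and $\zeta$ uniform. If $Vg=0$, use any fixed unit vector.
3. Keep the $a\in I_{2T+1}$ such that $X_a$ has depth greater than $2(2T+1)\gamma$. Link the kept indices that share a cell.

The estimator $\widehat{\mathcal G}$ is the partition into connected components after $40\ell$ independent runs. A cut costs $4\ell+2$ products, including the computation of $Xv$. In total we use $O(\ell^5)$ products and $O(\ell^5(n+p))$ further operations on real numbers. The running time is $O(\ell^5np)$, whatever $K$ is.

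**Theorem 1.** *There are absolute constants $c_1,c_2$ such that the following holds. Assume Hypothesis 1, and let $\ell\ge\log\big(n\,\mathrm{diam}(\mu)/\Delta(\mu)\big)$. If $m\ge c_1\ell^7$ and*

$$m\Delta^2(\mu)\ge c_1\ell^{13}\sigma^2\big(n+\sqrt{r_*n}\big), \tag{3.1}$$

*then $\widehat{\mathcal G}=\mathcal G$ with probability at least $1-c_2/n$.*

When $\mathrm{diam}(\mu)/\Delta(\mu)$ is polynomial in $n$, we may take $\ell\asymp\log n$. Then (3.1) is (2.1) up to a power of $\log n$, which we have not optimized.

**Bias and adaptation.** The matrix $B$ involves only inner products between points of different folds. The terms $|E_a|_2^2$, which cause the bias of K-means, never enter it. The procedure uses none of $K$, $m$, $r_*$ and $\Delta(\mu)$.

**Role of the depth.** A cut can pass through a group. Since the required depth grows from fold to fold, a group that loses one point in some fold is absent from all later folds. This keeps the scatter of the centers within cells monotone, although each round uses new points.

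## 4 Optimality of the separating rate

Under Hypothesis 2, define

$$s^2=\frac{\Delta^4}{\sigma^2(\Delta^2+\sigma^2pK/n)} .$$

Up to a constant, this is the signal-to-noise ratio of Giraud and Verzelen [11].

**Theorem 2.** *Assume Hypothesis 2, with $K\le p$ and $n\ge K\max(5,\log K)$. For an absolute constant $c_3$, every $q$-product procedure satisfies*

$$\mathrm{kl}\Big(\mathbf E\,\mathrm{acc}(\hat k),\frac1K\Big)\le c_3\frac{q\,s^2}{K}+\frac{K\log K}{n}. \tag{4.1}$$

*In particular, $\mathbf E\,\mathrm{acc}(\hat k)\ge0.9$ requires*

$$\frac{\Delta^2}{\sigma^2}\gtrsim\frac{K\log K}{q}+\sqrt{\frac{K\log K}{q}\cdot\frac{pK}{n}}. \tag{4.2}$$

The low-dimensional and high-dimensional terms of (1.1) thus have a common cause. One product brings at most of order $s^2/K$ units of information per label.

To state the resulting threshold, consider the instances of Hypothesis 1 with noise level $\sigma$, with $K$ groups of size at least $n/(2K)$, and with all distances between centers in $[\Delta,n\Delta]$. Let $\Delta_q$ be the infimum of the $\Delta$ for which some $q$-product procedure recovers $\mathcal G$ with probability at least $0.95$ on every such instance.

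**Corollary 1.** *There is an absolute constant $c_4$ such that, if $p\ge\max(K,c_4\log n)$, $n/K\ge c_4\log^7n$ and $q\ge c_4\log^5n$, then*

$$\frac1q\Big(K+\sqrt{pK^2/n}\Big)\ \lesssim\ \frac{\Delta_q^2}{\sigma^2}\ \lesssim\ \log^{13}(n)\Big(K+\sqrt{pK^2/n}\Big).$$

## 5 The spectral threshold with many products

The bound (4.2) weakens as $q$ grows. The high-dimensional term in fact persists, with a sharp constant, over a long range of $q$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds. Assume Hypothesis 2, with $n\ge K\ge2$ and*

$$\frac{\Delta^2}{\sigma^2}\le(1-\varepsilon)\,2\sqrt{\frac{pK^2}{n}},\qquad 1\le q\le\frac{c_\varepsilon}{\log(np)}\min\Big(\frac n{K^2},\frac pK\Big).$$

*Then every $q$-product procedure has $\mathrm{acc}(\hat k)\le1/K+\varepsilon$ with probability at least $1-3/(np)$.*

**Optimality of the constant.** Let $K$ be fixed and let $p/n$ converge to a positive limit. When $\Delta^2/\sigma^2$ exceeds $2\sqrt{pK^2/n}$ by a constant factor, the leading singular vectors of $X$ correlate with the groups [2, 15]. Power iteration approximates them with $O(\log n)$ products. So the cost jumps from $\log n$ to at least $n/\log n$ at this threshold.

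**A gap without conjectures.** For large $K$ and $p\ge n$, exact K-means succeeds at a squared separation smaller by a factor of order $\sqrt{K/\log K}$ [8]. Theorem 3 shows that no procedure within the stated number of products enters this gap, whatever its nonlinearities.

**Idea of the proof.** The signal in the answer to a product is determined by $K$ inner products between the query and the hidden vectors. If these $qK$ numbers are fixed in advance, the answers become independent Gaussian observations of the labels and of the centers. Below the threshold, these observations are too weak to sustain a large overlap with any group. Each group that reaches a large overlap therefore costs a large deviation. The total cost exceeds that of a union bound over the $qK$ numbers.

## 6 Conclusion

Under the conditions of Corollary 1, the rate of the corrected semidefinite program is, up to logarithms, the threshold for clustering with polylogarithmically many products. Its high-dimensional term remains a sharp barrier for far more products.

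The lower bounds concern Definition 1 only. They do not cover every fast algorithm, for instance one that applies a nonlinear function to the entries of $X$. We do not know whether the range $n/K^2$ in Theorem 3 can be extended to $n/K$.

# Appendix

By scaling, we take $\sigma=1$ throughout.

## A Intermediate results

### A.1 Subgaussian bounds

**Lemma 1.** *(i) Let $F$ have $n$ independent rows, row $a$ being $\mathrm{subg}(\Sigma_a)$ with $|\Sigma_a|_{op}\le1$ and $\mathrm{Tr}(\Sigma_a)\le d$. Then $|F|_{op}\le2\sqrt d+5\sqrt n$ with probability at least $1-e^{-n}$.*

*(ii) If $Y$ is $\mathrm{subg}(I)$ and $P$ is an orthogonal projection of rank at most $q$, then $\mathbf E\,e^{|PY|_2^2/4}\le2^{q/2}$.*

*Proof.* By [13], a $\mathrm{subg}(\Sigma)$ vector has norm at most $\sqrt{\mathrm{Tr}\,\Sigma}+\sqrt{2|\Sigma|_{op}x}$ with probability at least $1-e^{-x}$. For a unit vector $u$, the vector $F^Tu$ is $\mathrm{subg}(\sum_au_a^2\Sigma_a)$. A union bound over a $1/2$-net of size $5^n$, with $x=n(1+\log5)$, gives (i).

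For (ii), let $g$ be an independent standard Gaussian vector. Then
$$\mathbf E\,e^{|PY|_2^2/4}=\mathbf E\,e^{\langle Pg,Y\rangle/\sqrt2}\le\mathbf E\,e^{|Pg|_2^2/4}\le2^{q/2}.\qquad\square$$

### A.2 What a product reveals

Assume Hypothesis 2, write $S=A\mu$, and fix the seed of the procedure. By Gram–Schmidt, we may replace each query by its normalized component orthogonal to the earlier queries on the same side, or by zero if that component vanishes. Step $i$ is then a pair $(u_i,v_i)$ with at most one nonzero member. The matrices
$$U_t=\sum_{i\le t}u_iu_i^T,\qquad V_t=\sum_{i\le t}v_iv_i^T$$
are orthogonal projections of rank at most $q$.

Given the earlier answers, the answer at step $i$ is equivalent to $\mathcal P_iX$, where

$$\mathcal P_iZ=(I-U_{i-1})Zv_iv_i^T+u_iu_i^TZ(I-V_{i-1}).$$

The $\mathcal P_i$ are mutually orthogonal projections of $\mathbb R^{n\times p}$, and $|\mathcal P_iZ|_F\le|Z|_{op}$.

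**Lemma 2.** *Given $A$, $\mu$ and the earlier answers, $\mathcal P_iE$ is standard Gaussian on the range of $\mathcal P_i$.*

*Proof.* We show by induction that $(I-\sum_{j<i}\mathcal P_j)E$ is conditionally standard Gaussian on the range of that projection. This is clear for $i=1$. The projection $\mathcal P_i$ is fixed by the conditioning, so it splits this vector into two independent standard Gaussian parts. Step $i$ reveals only the first one. $\square$

### A.3 Two Gaussian channels

**Lemma 3.** *Let $y=\theta+z$, with $z$ standard Gaussian and independent of $\theta$. Then $\mathrm{KL}(\mathrm{law}(y)\,\|\,\mathrm{law}(z))\le\frac12\mathbf E\big|\mathbf E[\theta\mid y]\big|_2^2$.*

*Proof.* The density ratio is $f(y)=\mathbf E_\theta\,e^{\langle\theta,y\rangle-|\theta|_2^2/2}$, so $\nabla\log f(y)=\mathbf E[\theta\mid y]$. The Gaussian logarithmic Sobolev inequality [12] bounds the divergence by $\frac12\mathbf E|\nabla\log f(y)|_2^2$. $\square$

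**Lemma 4.** *Let $(h_l)_{l\in R}$ be vectors with $\sum_lh_l=0$ and $|h_l|_2^2\le x\le1$. We observe $y=h_\lambda+z$, with $\lambda$ uniform on $R$ and $z$ an independent standard Gaussian vector. Then, for every $k\in R$,*

$$\mathbf E\Big(\mathbf P(\lambda=k\mid y)-\frac1{|R|}\Big)^2\le\frac{xe^{3x}}{|R|^2}.$$

*Proof.* Let $L_l=e^{\langle h_l,y\rangle-|h_l|_2^2/2}$, and let $\bar L$ be the average of the $L_l$. Jensen's inequality gives $\bar L\ge e^{-x/2}$. Write $\mathbf E_0$ for the expectation when $y$ is standard Gaussian. The left-hand side equals $|R|^{-2}\mathbf E_0[(L_k-\bar L)^2/\bar L]$.

We have $\mathbf E_0L_lL_{l'}=e^{\langle h_l,h_{l'}\rangle}$. Hence $\mathbf E_0L_k^2\le e^x$, and $\mathbf E_0L_k\bar L\ge1$ by Jensen's inequality. The inner products average to zero, and $e^t-t\le e^x-x$ for $|t|\le x$, so $\mathbf E_0\bar L^2\le e^x-x$. Therefore
$$\mathbf E_0(L_k-\bar L)^2\le x+2(e^x-1-x)\le x+2x^2 .$$
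We conclude with $e^{x/2}(1+2x)\le e^{3x}$. $\square$

### A.4 Adapted sums

The following is a discrete form of Khas'minskii's lemma.

**Lemma 5.** *Let $W_1,\dots,W_f\ge0$ be adapted to a filtration $(\mathcal F_j)$, with $\mathbf E[\sum_{i\ge j}W_i\mid\mathcal F_j]\le2$ for all $j$. Then $Z=\sum_jW_j$ satisfies $\mathbf E\,e^{hZ}\le\exp\big(h\,\mathbf EZ/(1-2h)\big)$ for $0<h<1/2$.*

*Proof.* We have $Z^d\le d!\sum_{j_1\le\dots\le j_d}W_{j_1}\cdots W_{j_d}$. Condition on $\mathcal F_{j_{d-1}}$, sum over $j_d$, and repeat. This gives $\mathbf EZ^d\le d!\,2^{d-1}\mathbf EZ$. Summing the exponential series yields $\mathbf E\,e^{hZ}\le1+h\,\mathbf EZ/(1-2h)$. $\square$

## B Main proofs

### B.1 Proof of Theorem 1

Note that $\ell\ge\log n$. For $c_1$ large, the total number of cuts over all runs is at most $m\le n$, and so is the total number of folds.

#### B.1.1 Favorable events

The following four events hold in all runs with probability $1-O(1/n)$.

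**(E1) Fold sizes.** For each $k$, the sequence $(|G_k\cap I_t|)_{t\le2T}$ is nonincreasing and at least $m/(8T)$.

It suffices that each term be within $|G_k|/(24T^2)$ of its mean. By Chernoff's bound, one term fails with probability at most $2e^{-m/(576T^3)}\le2e^{-6\ell}$.

**(E2) Projected noise.** We have $|\langle v,E_a\rangle|\le\gamma$ for every cut $(v,\zeta)$ created before the fold of $a$ is used.

Given the folds, such a $v$ is independent of $E_a$. Each inequality fails with probability at most $2e^{-8\ell}$.

**(E3) Random directions.** In each round and for all $k,l$, one of the $N$ new cuts satisfies
$$4|V|_F\,|\langle v,\mu_k-\mu_l\rangle|\ge|V^T(\mu_k-\mu_l)|_2 .$$

Condition on $V$. We have $|\langle Vg,\mu_k-\mu_l\rangle|\ge\frac12|V^T(\mu_k-\mu_l)|_2$ with probability at least $0.6$, and $|Vg|_2\le2|V|_F$ with probability at least $3/4$. So all $N$ draws fail with probability at most $(2/3)^N\le e^{-6\ell}$.

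**(E4) Noise norms.** Let $P$ project onto the span of the centers, and let $E_{(t)}$ be $E$ with the rows outside $I_t$ set to zero. Then
$$|E|_{op}\lesssim\sqrt n+\sqrt{r_*},\qquad|EP|_{op}\lesssim\sqrt n,\qquad|E_{(t)}E_{(t+1)}^T|_{op}\lesssim n+\sqrt{r_*n}.$$

The first two bounds follow from Lemma 1(i), with $d=r_*$ and $d=n$. For the third, condition on the folds and on $E_{(t+1)}$. Let $P'$ project onto the row space of $E_{(t+1)}$, which has dimension at most $n$. Lemma 1(i) gives $|E_{(t)}P'|_{op}\lesssim\sqrt n$, and we multiply by $|E|_{op}$.

We now fix a run and work on these events.

#### B.1.2 Monotonicity

By (E2), when the fold of $a$ is used, the depths of $X_a$ and $\mu_{k(a)}$ differ by at most $\gamma$. If $a$ is kept, these two points lie in the same cell.

Let $n_{k,t}$ be the number of kept indices in $G_k\cap I_t$. Suppose that $n_{k,t+1}>0$. Then $\mu_k$ has depth greater than $(2t+1)\gamma$ when fold $t+1$ is used. Depths only decrease as cuts are added, so this also held at all earlier times. Hence

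$$n_{k,t+1}>0\ \Longrightarrow\ n_{k,i}=|G_k\cap I_i|\ \text{ for all }i\le t. \tag{B.1}$$

With (E1), this shows that $n_{k,t}$ is nonincreasing in $t\le2T$.

Put $M_t=\Pi_tA\mu$. For $x\in\mathbb R^p$,

$$|M_tx|_2^2=\sum_{\text{cells }C}\ \min_{z\in\mathbb R}\sum_{k:\,\mu_k\in C}n_{k,t}\big(\langle\mu_k,x\rangle-z\big)^2 . \tag{B.2}$$

As $t$ grows, the weights decrease and the cells are refined, so (B.2) is nonincreasing. It follows that

$$\text{for }t\le t'\le2T,\qquad M_{t'}=QM_t\ \text{ for some }Q\text{ with }|Q|_{op}\le1. \tag{B.3}$$

#### B.1.3 Contraction

Let $J=4\ell+2$, $\Lambda_t=|M_tM_t^T|_{(J)}$ and $\Lambda_*=m\Delta^2(\mu)/(16T)$.

**Lemma 6.** *If $t\le2T-3$ is odd and $\Lambda_t\ge\Lambda_*$, then $\Lambda_{t+2}\le e^{-1/J}\Lambda_t$.*

*Proof.* Write $\Lambda=\Lambda_t$. Since $Tw^2\asymp\ell^{13}$, condition (3.1) gives $\Lambda\gtrsim c_1w^2(n+\sqrt{r_*n})$. Therefore
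$$\xi:=\sqrt{n\Lambda}+n+\sqrt{r_*n}\ \lesssim\ \frac{\Lambda}{w\sqrt{c_1}} .$$

By (B.3), $M_t$ and $M_{t+1}$ have operator norm at most $\sqrt\Lambda$. By (E4), each of the matrices
$$\Pi_tEM_{t+1}^T,\qquad M_tE^T\Pi_{t+1},\qquad\Pi_tEE^T\Pi_{t+1},\qquad\sqrt n\,Y_{t+1}$$
has operator norm $\lesssim\xi$. Since $w\ge J$, for $c_1$ large we obtain

$$|B-M_tM_{t+1}^T|_{op}\le\frac\Lambda{100J},\qquad|B-M_tY_{t+1}^T|_{op}\le\frac\Lambda{100},\qquad4w\sqrt n\,|Y_{t+1}|_{op}\le\frac\Lambda{100}. \tag{B.4}$$

We have $n^{2/J}\le2$, and $|M_tM_{t+1}^T|_{(J)}\le\Lambda$ by (B.3). Hence $|B|_{(J)}\le\Lambda':=\Lambda(1+\frac1{50J})$. Let $D=(B^TB)^\ell$. Hölder's inequality gives
$$|D|_F^2\le n^{2/J}|B|_{(J)}^{J-2}\le2\Lambda'^{\,J-2}.$$

Two centers that share a cell after the round satisfy $|\langle v,\mu_k-\mu_l\rangle|\le w$ for all the new cuts. By (E3), they satisfy $|V^T(\mu_k-\mu_l)|_2\le4w|V|_F$. Each nonzero row of $M_{t+2}$ is an average of such differences. Using $V=Y_{t+1}^TD$ and (B.4), we get
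$$|M_{t+2}V|_F\le4w\sqrt n\,|V|_F\le\frac\Lambda{100}|D|_F .$$
Write $M_{t+2}=QM_t$ as in (B.3). Then $M_{t+2}V=QM_tY_{t+1}^TD$, so (B.4) gives $|QBD|_F\le\frac\Lambda{50}|D|_F$.

For $Z\succcurlyeq0$ and $|x|_2\le1$, Jensen's inequality gives $(x^TZx)^{J/2}\le x^TZ^{J/2}x$. Apply it with $Z=BB^T$ and $x=Q^Te$, where $e$ runs over an orthonormal eigenbasis of $QZQ^T$. This yields
$$|QB|_{(J)}^J\le\mathrm{Tr}\big(Q(BB^T)^{2\ell+1}Q^T\big)=|QBD|_F^2\le\frac2{2500}\Lambda'^{\,J}\le e^{-7}\Lambda'^{\,J}.$$

Finally, by (B.3) and (B.4),
$$\Lambda_{t+2}\le|M_{t+2}M_{t+1}^T|_{(J)}\le|QB|_{(J)}+\frac\Lambda{50J}\le\Big(e^{-7/J}+\frac1{25J}\Big)\Lambda\le e^{-1/J}\Lambda.\qquad\square$$

#### B.1.4 End of the proof

For $c_1$ large we have $m\ge16T$, so
$$\Lambda_1\le n\,\mathrm{diam}^2(\mu)\le e^{2\ell}\Delta^2(\mu)\le e^{2\ell}\Lambda_* .$$
Since $T-1>2\ell J$, Lemma 6 shows that $\Lambda_t<\Lambda_*$ for some $t\le2T-1$.

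*No false link is made.* Suppose that a run links points of two groups $k\ne l$. Then $\mu_k$ and $\mu_l$ share a cell throughout the run. By (B.1) and (E1), we have $n_{k,t},n_{l,t}\ge m/(8T)$ for all $t\le2T$. Apply (B.2) with $x$ the unit vector along $\mu_k-\mu_l$. For every $t\le 2T$ this gives
$$\Lambda_t\ge\frac{n_{k,t}\,n_{l,t}}{n_{k,t}+n_{l,t}}\Delta^2(\mu)\ge\Lambda_*,$$
a contradiction.

*Every true link is made.* Fix $a,b\in G_k$ and condition on the data only. In one run, both indices fall in $I_{2T+1}$ with probability at least $1/4$. Each shift $\zeta$ is drawn independently of the folds and of its direction. So, given the folds, the final depth of $\mu_k$ is at most $(4T+3)\gamma$ with probability at most
$$TN\cdot\frac{2(4T+3)\gamma}{w}\le\frac12 .$$
With probability at least $1-(7/8)^{40\ell}\ge1-n^{-5}$, there is therefore a run in which $a,b\in I_{2T+1}$ and $\mu_k$ has final depth greater than $(4T+3)\gamma$. On (E2), this run links $a$ and $b$. A union bound over pairs completes the proof. $\square$

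### B.2 Proof of Theorem 2

By convexity of $\mathrm{kl}$, we may fix the seed. Let $\mathcal T_i$ denote the first $i$ answers, and put $\widehat S=\mathbf E[S\mid X,A]$.

The conditional mutual information $I(A;\mathcal P_iX\mid\mathcal T_{i-1})$ is at most the expected divergence between the law of $\mathcal P_iX$ given $(A,\mathcal T_{i-1})$ and the standard Gaussian law on the range of $\mathcal P_i$. By Lemmas 2 and 3, it is at most
$$\tfrac12\mathbf E\big|\mathbf E[\mathcal P_iS\mid A,\mathcal T_i]\big|_F^2\le\tfrac12\mathbf E|\mathcal P_i\widehat S|_F^2\le\tfrac12\mathbf E|\widehat S|_{op}^2 .$$
The first inequality is Jensen's, since $\mathcal T_i$ and $\mathcal P_i$ are functions of $X$. The chain rule gives

$$I(A;\mathcal T_q)\le\frac q2\,\mathbf E|\widehat S|_{op}^2 . \tag{B.5}$$

Put $\tau=\Delta^2/(2p)$, $n_k=|G_k|$ and $\phi(x)=x^2/(1+x)$. We have $\widehat S=A\hat\mu$, where $\hat\mu_k=\mathbf E[\mu_k\mid X,A]$. Given $A$, the vectors $\sqrt{n_k}\,\hat\mu_k$ are independent, with law $\mathcal N(0,\phi(\tau n_k)I_p)$. A standard Gaussian $K\times p$ matrix with $K\le p$ has expected squared operator norm $\lesssim p$. Hence
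$$\mathbf E|\widehat S|_{op}^2\lesssim p\,\mathbf E\,\phi\big(\tau\max_kn_k\big).$$

The function $\phi$ is increasing, and $\phi(tx)\le t^2\phi(x)$ for $t\ge1$. Since $n/K\ge\log K$, Chernoff's bound gives $\mathbf E\max_kn_k^2\lesssim(n/K)^2$. So (B.5) yields
$$I(A;\mathcal T_q)\lesssim qp\,\phi(\tau n/K)\lesssim qns^2/K .$$

Let $\tilde k$ be $\hat k$ relabeled by the optimal permutation. This permutation takes at most $K!$ values, so $I(A;\tilde k)\le I(A;\mathcal T_q)+K\log K$. Independence of the labels, data processing and convexity give
$$I(A;\tilde k)\ge\sum_aI\big(k(a);\tilde k(a)\big)\ge\sum_a\mathrm{kl}\Big(\mathbf P\big(\tilde k(a)=k(a)\big),\frac1K\Big)\ge n\,\mathrm{kl}\Big(\mathbf E\,\mathrm{acc}(\hat k),\frac1K\Big).$$
This proves (4.1).

For $x\ge0.9$ we have $\mathrm{kl}(x,1/K)\ge0.9\log K-0.33\ge0.4\log K$. Also $K\log K/n\le0.2\log K$. So $\mathbf E\,\mathrm{acc}(\hat k)\ge0.9$ forces $s^2\gtrsim K\log K/q$, which implies (4.2). $\square$

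### B.3 Proof of Corollary 1

The upper bound is Theorem 1 with $\ell=\lceil2\log n\rceil$ and $r_*\le p$.

For the lower bound, draw an instance from Hypothesis 2 with parameter $2\Delta$. For $c_4$ large, the chi-square and binomial tail bounds show that, with probability at least $0.99$, all distances between centers lie in $[\Delta,4\Delta]$ and all groups have size at least $n/(2K)$. A procedure as in the definition of $\Delta_q$ then has $\mathbf E\,\mathrm{acc}\ge0.9$, and (4.2) applies. $\square$

### B.4 Proof of Theorem 3

Fix the seed. Write $\mu_k=\sqrt\tau\,\theta_k$ with $\tau=\Delta^2/(2p)$, and let $\Theta\in\mathbb R^{p\times K}$ be the standard Gaussian matrix with columns $\theta_k$. Set

$$M=\min(n/K,p),\qquad\delta=\frac{\varepsilon^2}{100},\qquad\alpha=\frac{\delta n}{K^2},\qquad\beta=\frac{\delta\sqrt{np}}{K}.$$

The assumptions read $\tau\le(1-\varepsilon)K/\sqrt{np}$ and $qK\log(np)\le c_\varepsilon M$. They imply

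$$\tau\beta\le(1-\varepsilon)\delta,\qquad p\tau\alpha\le(1-\varepsilon)\beta,\qquad\min(\alpha,\beta)\ge\delta M/K . \tag{B.6}$$

By taking $c_\varepsilon$ small, we may assume that $K\le\min(n,p)$, so that $\tau\le1$. We may also assume that $n$, $p$ and $\min(\alpha,\beta)/q$ exceed any given function of $\varepsilon$. Below, $c'>0$ depends only on $\varepsilon$, and not on $c_\varepsilon$.

#### B.4.1 Reduction to fixed channels

*Fresh noise.* Suppose that step $i$ returns
$$y_i=\sqrt\tau\,A(\Theta^Tv_i)+z_i\in\mathbb R^n,\qquad y_i'=\sqrt\tau\,\Theta(A^Tu_i)+z_i'\in\mathbb R^p,$$
with new standard Gaussian vectors $z_i,z_i'$. By Lemma 2, the matrix $(I-U_{i-1})y_iv_i^T+u_iy_i'^T(I-V_{i-1})$ has the same conditional law as $\mathcal P_iX$. The procedure can thus be simulated from these answers, and it is enough to study this experiment.

*Rounding.* In the answers, round the entries of $\Theta^Tv_i$ and $A^Tu_i$ to the nearest multiple of $\eta=(np)^{-2}$. By the chain rule, the divergence between the joint laws of $(A,\Theta,\text{answers})$ before and after rounding is at most
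$$\tfrac q2\eta^2(n+K^2p)\le(np)^{-2}.$$
By Pinsker's inequality, probabilities change by at most $1/(np)$.

Outside an event of probability at most $Kp/(np)^2\le 1/(np)$, we have $\max_k|\theta_k|_2\le np$. All rounded values then lie in $[-np,np]$.

*Guesses.* A *guess* is a pair $(b,c)$ of $q\times K$ arrays with entries in $\eta\mathbb Z\cap[-np,np]$. There are at most $(np)^{8qK}$ guesses. The *experiment of the guess* runs the procedure on the answers

$$y_i=\sqrt\tau\,Ab_{i\cdot}+z_i,\qquad y_i'=\sqrt\tau\,\Theta c_{i\cdot}+z_i'. \tag{B.7}$$

Let $\mathcal C$ be the event, in this experiment, that $\Theta^Tv_i$ and $A^Tu_i$ round to $b_{i\cdot}$ and $c_{i\cdot}$ for all $i$.

Use the same $A,\Theta,z_i,z_i'$ in all experiments. By induction on $i$, the rounded experiment produces the values $(b,c)$ exactly when $\mathcal C$ holds, and the two outputs then agree. Therefore

$$\mathbf P\Big(\mathrm{acc}>\frac1K+\varepsilon\Big)\le\frac2{np}+\sum_{(b,c)}\mathbf P_{b,c}\Big(\mathcal C,\ \mathrm{acc}>\frac1K+\varepsilon\Big). \tag{B.8}$$

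From now on we fix a guess. In (B.7), the $n$ blocks $\big(k(a),(y_{ia})_i\big)$ are independent. So are the $p$ blocks formed by a row of $\Theta$ and the corresponding coordinates of the $y_i'$. The two families are independent of each other.

#### B.4.2 Peeling the guess

For $R\subset[K]$, $k\in R$ and $t\le q$, define
$$b_k^{R,t}=\Big(b_{ik}-\frac1{|R|}\sum_{l\in R}b_{il}\Big)_{i\le t}\in\mathbb R^t,$$
and define $c_k^{R,t}$ likewise.

Start from $R=[K]$ and go through $t=1,\dots,q$. At time $t$, as long as some $k\in R$ satisfies
$$|c_k^{R,t}|_2^2>\alpha\quad\text{(type 1)}\qquad\text{or}\qquad|b_k^{R,t}|_2^2>\beta\quad\text{(type 2)},$$
remove the smallest such $k$ from $R$. Stop once $f=\lceil\delta K\rceil$ indices have been removed. Call the guess *large* if this happens, and *small* otherwise. This construction depends on the guess only.

Let the $j$-th removal take the index $\kappa_j$ out of the set $R_j$ at time $t_j$. Then $|R_j|\ge(1-\delta)K$. We claim that, for all $l\in R_j$,

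$$|b_l^{R_j,t_j-1}|_2\le\frac{\sqrt\beta}{1-\delta},\qquad|c_l^{R_j,t_j-1}|_2\le\frac{\sqrt\alpha}{1-\delta}. \tag{B.9}$$

Let $R'\supset R_j$ be the set at the end of time $t_j-1$. The vectors $b_l^{R',t_j-1}$, for $l\in R'$, have norm at most $\sqrt\beta$ and sum to zero. Hence
$$b_l^{R_j,t_j-1}=b_l^{R',t_j-1}+\frac1{|R_j|}\sum_{l'\in R'\setminus R_j}b_{l'}^{R',t_j-1},$$
and this vector has norm at most $\sqrt\beta\,|R'|/|R_j|$. The same argument applies to $c$, which proves (B.9).

#### B.4.3 A large guess is rarely correct

Assume that the guess is large. For $j\le f$, define
$$\xi_j=\mathbf 1_{G_{\kappa_j}}-\frac1{|R_j|}\sum_{l\in R_j}\mathbf 1_{G_l},\qquad\vartheta_j=\theta_{\kappa_j}-\frac1{|R_j|}\sum_{l\in R_j}\theta_l .$$

Let $\mathcal F_j$ be generated by the answers before step $t_j$, by $\sum_k\theta_k$, and by $(G_{\kappa_i},\theta_{\kappa_i})_{i<j}$. These $\sigma$-fields increase with $j$. The projections $U_{t_j},V_{t_j}$ are $\mathcal F_j$-measurable, and $\xi_j,\vartheta_j$ are $\mathcal F_{j+1}$-measurable for $j<f$. Put $\hat\xi_j=\mathbf E[\xi_j\mid\mathcal F_j]$ and $\hat\vartheta_j=\mathbf E[\vartheta_j\mid\mathcal F_j]$.

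On $\mathcal C$, the entries of $c_{\kappa_j}^{R_j,t_j}$ are within $\eta$ of the $\langle u_i,\xi_j\rangle$. Likewise, the entries of $b_{\kappa_j}^{R_j,t_j}$ are within $\eta$ of the $\langle v_i,\vartheta_j\rangle$. So, on $\mathcal C$,

$$|U_{t_j}\xi_j|_2\ge\Big(1-\frac\varepsilon8\Big)\sqrt\alpha\ \ \text{for type 1},\qquad|V_{t_j}\vartheta_j|_2\ge\Big(1-\frac\varepsilon8\Big)\sqrt\beta\ \ \text{for type 2}. \tag{B.10}$$

Let $\mathcal J\subset[f]$ be a set of at least $\delta K/2$ removals of the same type.

**Type 1.** The coordinate $\hat\xi_{j,a}$ depends only on the block of $a$, and vanishes when $k(a)\notin R_j$. When $k(a)\in R_j$, subtracting known constants from $(y_{ia})_{i<t_j}$ gives the channel of Lemma 4, with $h_l=\sqrt\tau\,b_l^{R_j,t_j-1}$. By (B.6) and (B.9), the lemma applies with $x=(1-\varepsilon)\delta/(1-\delta)^2\le\delta$. Hence

$$\mathbf E|\hat\xi_j|_2^2\le\frac{n\,xe^{3x}}{K|R_j|}\le(1-\varepsilon)e^{7\delta}\alpha\le(1-0.9\varepsilon)\alpha .$$

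The variables $Z_a=\sum_{j\in\mathcal J}\hat\xi_{j,a}^2$ are independent. Moreover,
$$\hat\xi_{j,a}^2\le|\hat\xi_{j,a}|\le\mathbf P\big(k(a)=\kappa_j\mid\mathcal F_j\big)+\frac1{|R_j|}.$$
The events $\{k(a)=\kappa_j\}$ are disjoint, and $\sum_{j\le f}1/|R_j|\le1$. So Lemma 5 applies to each $Z_a$. With $h=\varepsilon/10$, Markov's inequality gives

$$\mathbf P\Big(\sum_{j\in\mathcal J}|\hat\xi_j|_2^2>\Big(1-\frac\varepsilon2\Big)|\mathcal J|\alpha\Big)\le e^{-\varepsilon^2|\mathcal J|\alpha/50}\le e^{-c'M}. \tag{B.11}$$

Given $\mathcal F_j$, the coordinates of $\xi_j-\hat\xi_j$ are independent and centered, and each lies in an interval of length one. By Hoeffding's lemma, this vector is conditionally $\mathrm{subg}(I)$. Applying Lemma 1(ii) successively for $j\in\mathcal J$ gives

$$\mathbf P\Big(\sum_{j\in\mathcal J}|U_{t_j}(\xi_j-\hat\xi_j)|_2^2\ge\frac{\varepsilon^2}{64}|\mathcal J|\alpha\Big)\le\Big(2^{q/2}e^{-\varepsilon^2\alpha/256}\Big)^{|\mathcal J|}\le e^{-c'M}. \tag{B.12}$$

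Outside the events in (B.11) and (B.12), the triangle inequality gives
$$\Big(\sum_{j\in\mathcal J}|U_{t_j}\xi_j|_2^2\Big)^{1/2}<\Big(\sqrt{1-\varepsilon/2}+\frac\varepsilon8\Big)\sqrt{|\mathcal J|\alpha}\le\Big(1-\frac\varepsilon8\Big)\sqrt{|\mathcal J|\alpha}.$$
This contradicts (B.10), so $\mathbf P_{b,c}(\mathcal C)\le2e^{-c'M}$.

**Type 2.** The field $\mathcal F_j$ contains the $\theta_l$ with $l\notin R_j$, and also $\sum_{l\in R_j}\theta_l$. Subtract their contributions from the $y_i'$. In each coordinate $e\in[p]$ there remains the observation
$$\sqrt\tau\sum_{l\in R_j}\theta_{l,e}\,c_l^{R_j,t_j-1}+(z'_{i,e})_{i<t_j}.$$
This observation and $\vartheta_{j,e}$ are jointly Gaussian, and independent of the subtracted variables. The covariance matrix of the observation is at least $I$. Its covariance with $\vartheta_{j,e}$ is $\sqrt\tau\,c_{\kappa_j}^{R_j,t_j-1}$.

So $\hat\vartheta_j$ has independent centered Gaussian coordinates, of variance at most
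$$\tau|c_{\kappa_j}^{R_j,t_j-1}|_2^2\le\frac{\tau\alpha}{(1-\delta)^2}\le(1-0.9\varepsilon)\frac\beta p,$$
by (B.9) and (B.6). The chi-square tail bound gives $|\hat\vartheta_j|_2^2\le(1-\varepsilon/2)\beta$ for all $j$, except with probability $Ke^{-c'p}$.

Given $\mathcal F_j$, the vector $\vartheta_j-\hat\vartheta_j$ is centered Gaussian with covariance at most $I$. So (B.12) holds with $V_{t_j},\vartheta_j,\beta$ in place of $U_{t_j},\xi_j,\alpha$. The same triangle inequality gives $\mathbf P_{b,c}(\mathcal C)\le(K+1)e^{-c'M}$.

#### B.4.4 A small guess gives poor accuracy

Assume that the guess is small, and let $R$ be the final set. Then $|R|\ge(1-\delta)K$, and $|b_l^{R,q}|_2^2\le\beta$ for all $l\in R$.

Let $\mathcal F$ be generated by all the answers and by the groups $G_l$ with $l\notin R$. The output $\hat k$ is $\mathcal F$-measurable, and the labels are independent given $\mathcal F$. For a fixed permutation $\pi$, the event $\pi(\hat k(a))=k(a)$ has conditional probability at most
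$$\rho_a=\mathbf 1\{k(a)\notin R\}+\max_{k\in R}\mathbf P\big(k(a)=k\mid\mathcal F\big).$$

The $\rho_a$ are independent and identically distributed. Lemma 4 with $x=\delta$ gives
$$\mathbf E\rho_a\le\delta+\frac1K+\Big(\sum_{k\in R}\frac{\delta e^{3\delta}}{K|R|}\Big)^{1/2}\le\frac1K+\frac\varepsilon5 .$$

For $h>0$, the number of agreements therefore has Laplace transform at most $\big(1+(e^h-1)\mathbf E\rho_1\big)^n$, that of a binomial variable. Hoeffding's bound and a union bound over $\pi$ give
$$\mathbf P_{b,c}\Big(\mathrm{acc}>\frac1K+\varepsilon\Big)\le K!\,e^{-\varepsilon^2n}.$$

#### B.4.5 End of the proof

By the two preceding sections, every term of the sum in (B.8) is at most $(np)^{2K}e^{-c'M}$. There are at most $(np)^{8qK}$ terms. If $c_\varepsilon\le c'/11$, the sum is at most
$$(np)^{10qK}e^{-c'M}\le(np)^{-qK}\le\frac1{np}.$$
Inserting this in (B.8) and averaging over the seed proves the theorem. $\square$
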